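# Resolving Gradient Conflict Preconditions Jacobian Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-wise risk minimization treats each training example as an objective and follows a direction that conflicts with no gradient of the batch. It has been observed to reduce the average loss faster than stochastic gradient descent, which targets that loss directly. We give a mechanism for this effect: resolving conflict acts as a preconditioner. On noiseless Gaussian least squares with batch size $b$, we prove that stochastic sub-Jacobian descent with UPGrad and a Polyak step size is insensitive, after a logarithmic number of steps, to the $b/\mathrm{polylog}(b)$ largest eigenvalues of the covariance. Its rate is governed by the sum of the remaining eigenvalues, and this dependence is optimal up to logarithms. For DualProj and Nash-MTL, the result holds without logarithmic losses, and for a general class of losses and data distributions. Lastly, we exhibit problems that these methods solve to accuracy $\varepsilon$ in $\mathrm{polylog}(1/\varepsilon)$ steps, while every method that backpropagates one scalarized loss per batch needs $\Omega(\varepsilon^{-1/2})$ steps.

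> **Algorithm 1:** Stochastic sub-Jacobian descent with aggregator $\mathcal A$ and Polyak step size
>
> **Input:** $\theta_0\in\mathbb R^n$, $0<\gamma\le1$, $b,T\in\mathbb N$
>
> **for** $t=0,\dots,2T-1$:
> 1. Draw $b$ examples. Compute their losses $\mathbf f\in\mathbb R^b$ and their Jacobian $J\in\mathbb R^{b\times n}$ at $\theta_t$.
> 2. Compute $d=\mathcal A(J)=J^\top w$.
> 3. Let $\bar f=\frac1b\mathbf 1^\top\mathbf f$, $\;s=\frac1b\mathbf 1^\top Jd$ and $h=w^\top\mathbf f$.
> 4. Let $\theta_{t+1}=\theta_t-\eta d$, with $\eta=\gamma\min\{\bar f/s,\;h/\|d\|^2\}$, or $\eta=0$ if $d=0$.
>
> **Output:** $\bar\theta=\frac1T\sum_{t=T}^{2T-1}\theta_t$

## 1 Introduction

Multi-objective methods compute one gradient per objective and combine them with an *aggregator*. This costs more than differentiating a weighted sum of the objectives, and it is disputed whether anything is gained. In multi-task learning, a well-tuned scalarization often performs equally well (Kurin et al., 2022; Xin et al., 2022). The known convergence rates of conflict-resolving aggregators are no better than those of gradient descent (Quinton and Rey, 2024; Hu et al., 2026).

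Quinton and Rey (2024) report an experiment that points the other way. They make the loss of each example a separate objective, a paradigm that they call *instance-wise risk minimization* (IWRM), and aggregate the gradients of each batch with their aggregator UPGrad. The average loss then falls faster than with stochastic gradient descent (SGD), and the gap widens with the batch size. A smaller gain appears with DualProj, another aggregator that avoids conflict. They suggest interpretations, but their convergence theorem neither covers this stochastic algorithm nor predicts a speedup.

We prove that such a speedup occurs and can be exponential. The starting point is elementary. Along a non-conflicting direction, all examples have slopes of the same sign, so the mean slope equals the mean absolute slope. The former measures progress. The latter, for sufficiently diverse data, measures curvature. A non-conflicting direction can therefore have high curvature only if it makes correspondingly high progress. The mean gradient has no such property, which is why a few sharp directions limit the step size of SGD.

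**Contributions.** (1) We show that non-conflicting aggregators satisfying one additional property, *balance*, converge at a rate governed by the tail of the curvature spectrum. (2) We verify balance for DualProj and Nash-MTL on a general class of problems. (3) We prove that UPGrad is balanced on Gaussian least squares with any covariance, which is the main technical step. (4) We prove a lower bound for all methods that backpropagate one scalarization per batch, whatever their optimizer, loss weighting and batch size. To our knowledge, this gives the first exponential separation in the number of steps between conflict resolution and scalarization, measured on the scalarized objective itself.

## 2 Setting and theoretical results

Inequalities between vectors are coordinate-wise, and $[b]=\{1,\dots,b\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_H^2=v^\top Hv$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the parameter $K$ of Definition 1, and are absolute for Gaussian data.

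### 2.1 Instance-wise risk minimization

A random example defines a differentiable loss $f:\mathbb R^n\to[0,\infty)$. The risk is $F=\mathbb E f$, and we assume $\nabla F=\mathbb E\nabla f$. Each step draws $b$ independent examples. Their gradients $g_1,\dots,g_b$ are the rows of $J$, and their mean is $\bar g$.

An aggregator is *non-conflicting* if $\mathcal A(J)$ lies in the dual cone $\{v:Jv\ge0\}$. We call it *conic* if $\mathcal A(J)=J^\top w$ with $w\ge0$. Let $\pi_J$ be the Euclidean projection onto the dual cone. We study

$$
\mathcal A_{\rm UPGrad}(J)=\frac1b\sum_{i\in[b]}\pi_J(g_i),\qquad
\mathcal A_{\rm DualProj}(J)=\pi_J(\bar g),\qquad
\mathcal A_{\rm Nash}(J)=\arg\max_{\|v\|\le1}\sum_{j:\,g_j\ne0}\log(g_j^\top v).
$$

They come from Quinton and Rey (2024), Lopez-Paz and Ranzato (2017) and Navon et al. (2022), respectively. We set $\mathcal A_{\rm Nash}(0)=0$. By the KKT conditions, all three are non-conflicting and conic.

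The step size of Algorithm 1 depends only on $\mathbf f$, $w$ and the Gramian $JJ^\top$. It is well defined, since $\|d\|^2=w^\top Jd$ gives $s>0$ whenever $d\neq0$. For the mean aggregator, both ratios equal the stochastic Polyak step size $\bar f/\|\bar g\|^2$.

### 2.2 Regular problems

**Definition 1 (Regular).** Let $K\ge1$ and $\lambda,D>0$. A problem is *$(K,\lambda,D)$-regular* if there is $\theta^*$ with the following property. For every $\theta$ with $F(\theta)>0$, there is a positive semi-definite matrix $H$ such that, with $g=\nabla f(\theta)$ and for all $v\in\mathbb R^n$:

1. $g^\top(\theta-\theta^*)\ge f(\theta)$ almost surely, and $\mathbb E f(\theta)^2\le KF(\theta)^2$;
2. $\mathbb E(g^\top v)^2\le KF(\theta)\|v\|_H^2$ and $\mathbb E|g^\top v|\ge K^{-1}\sqrt{F(\theta)}\,\|v\|_H$;
3. $F(\theta-v)\le F(\theta)-\nabla F(\theta)^\top v+K\big(\|v\|_H^2+\lambda\|v\|^2\big)$;
4. $\operatorname{tr}\big(H(H+\lambda I)^{-1}\big)\le D$.

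The first inequality holds for convex losses that all vanish at $\theta^*$. Conditions 2 and 3 say that large curvature is visible in the slopes of typical examples. Condition 4 allows about $D$ directions of arbitrarily large curvature.

Our main example is *Gaussian least squares*:

$$
f(\theta)=\tfrac12(a^\top\theta-y)^2,\qquad a\sim\mathcal N(0,\Sigma),\qquad y=a^\top\theta^*.
$$

We denote the eigenvalues of $\Sigma$ by $\sigma_1\ge\dots\ge\sigma_n>0$ and their tail sums by $\tau_k=\sum_{j>k}\sigma_j$. For every $\lambda>0$, this problem is regular with $H=\Sigma$, an absolute $K$, and $D=D_\lambda:=\operatorname{tr}(\Sigma(\Sigma+\lambda I)^{-1})$.

Gaussianity is not needed for regularity. With $\Sigma=\mathbb E aa^\top$, it suffices that for all $v$,

$$
\mathbb E(a^\top v)^4\le K_0\|v\|_\Sigma^4,\qquad \mathbb P\big(|a^\top v|<\|v\|_\Sigma/K_0\big)\le\tfrac14 .
$$

Indeed, $g^\top v$ is the product of $a^\top(\theta-\theta^*)$ and $a^\top v$. The moment bounds follow from the Cauchy–Schwarz inequality. With probability at least $1/2$, neither factor is small, which gives the lower bound in Condition 2. This covers polynomial features of bounded degree of any log-concave vector (Carbery and Wright, 2001). The square can also be replaced by any nonnegative loss that vanishes at $a^\top\theta^*$ and has second derivative in $[1/K_0,K_0]$.

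The next proposition formalizes the observation of the introduction.

**Proposition 1.** *Consider a $(K,\lambda,D)$-regular problem, a point $\theta$ with $F(\theta)>0$, and $b\ge CD$. With probability at least $1-e^{-cb}$, every $v$ in the dual cone satisfies*

$$
\|v\|_H\le C\,\frac{\bar g^\top v}{\sqrt{F(\theta)}}+\sqrt\lambda\,\|v\|.\tag{1}
$$

*Proof.* See Appendix A.2.

### 2.3 Balanced aggregators

Inequality (1) makes long steps safe, but does not make them useful. For instance, a direction could serve only an example that is already almost fitted. The following property excludes this. It involves the slope $s$ and the weighted loss $h$ of Algorithm 1.

**Definition 2 (Balanced).** Let $\kappa\ge1$. A non-conflicting conic aggregator is *$(\kappa,\lambda)$-balanced* on a problem if, at every $\theta$ with $F(\theta)>0$, with probability at least $1/2$ over the batch,

$$
d\neq0\qquad\text{and}\qquad \bar f\,\|d\|^2\le\kappa\,h\,(s+\lambda h).\tag{2}
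$$

**Proposition 2.** *On every $(K,\lambda,D)$-regular problem with $b\ge10K$, DualProj is $(1,\lambda)$-balanced and Nash-MTL is $(8K,\lambda)$-balanced.*

*Proof.* See Appendix A.2.

UPGrad is harder to analyze. It sums the solutions of $b$ dependent quadratic programs, whose multipliers can be arbitrarily large and can concentrate on the examples with the smallest losses.

**Theorem 1.** *On Gaussian least squares with $n\ge b\ge C(1+D_\lambda)$, UPGrad is $(C\log^3b,\lambda)$-balanced.*

*Proof sketch.* Suppose that a projected gradient has $k$ active constraints. By sample compression, it conflicts with at most about a fraction $k/b$ of fresh examples. By a rotation argument on the space of examples, its multipliers lie on examples whose residuals are, on average, at least about $k/b$ times the typical residual. These two factors cancel in the inner product of two projected gradients, provided that we expand the one that conflicts more often. The full proof is in Appendix A.3.

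### 2.4 Convergence rate

Let $R=\|\theta_0-\theta^*\|$, and let $B$ be the maximum of $F$ on the ball of radius $R$ around $\theta^*$.

**Theorem 2.** *There is $\gamma>0$, depending only on $K$, such that the following holds. Consider a $(K,\lambda,D)$-regular problem and a $(\kappa,\lambda)$-balanced aggregator, with $b\ge C\kappa(1+D)$. Then Algorithm 1 satisfies*

$$
\frac1T\sum_{t=T}^{2T-1}\mathbb E F(\theta_t)\le C\,\frac{\kappa\lambda R^2}{T}+CB\,e^{-c\min\{T/\kappa,\;b\}}.
$$

*Proof sketch.* We use the potential $F(\theta)+\lambda\|\theta-\theta^*\|^2$. To first order, a step decreases it by at least $\eta(s+\lambda h)$, which is at least $\gamma\bar f/\kappa$ on a balanced batch. Inequality (1) controls both the second-order term and the sampling error. The full proof is in Appendix A.4.

The level $\lambda$ takes the place of the smoothness constant in the usual rate. The algorithm does not use $\lambda$, $D$ or $H$, so the bound holds for the best admissible choice.

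**Corollary 1.** *Consider Gaussian least squares with $n\ge b\ge C$. Let $L=1$ for DualProj and Nash-MTL, let $L=\log^3b$ for UPGrad, and let $k=\lfloor cb/L\rfloor$. With an absolute constant $\gamma$,*

$$
\mathbb E F(\bar\theta)\le CR^2\left(\frac{L^2\,\tau_k}{bT}+\sigma_1e^{-c\min\{T/L,\;b\}}\right).\tag{3}
$$

*Proof.* Take $\lambda=\tau_k/k$, so that $D_\lambda\le k+\tau_k/\lambda=2k$. Apply Theorem 2 together with Proposition 2 or Theorem 1. Then use $B\le\sigma_1R^2/2$ and the convexity of $F$. $\square$

For instance, let $\sigma_j=j^{-\alpha}$ with $\alpha>1$. The leading term of (3) is then $R^2/(b^\alpha T)$ up to logarithms, so the gain is superlinear in the batch size. In contrast, the gain of SGD saturates at a critical batch size (Ma et al., 2018).

The leading term cannot be improved beyond the factor $L^2$. For a covariance with a flat tail, every estimator using $N=2bT$ examples has worst-case risk at least $\tau_kR^2/(8N)$. For the power law, polylogarithmically many steps give the optimal risk $R^2N^{-\alpha}$ up to logarithms. Both lower bounds are proved in Appendix A.6.

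### 2.5 Separation from scalarization

Momentum, adaptive optimizers or loss reweighting might conceivably give the same benefit without a Jacobian. We rule this out in the following model.

**Definition 3 (Scalarizing).** A method for least squares is *scalarizing* if each step has the following form. The method selects a point $\theta$ and a batch size. It observes the labels $y_j$ and the predictions $a_j^\top\theta$ of a fresh batch. It then selects real coefficients $\beta_j$ and observes $\sum_j\beta_ja_j$. Its choices and its output are arbitrary randomized functions of all earlier observations.

The gradient of any differentiable function of the batch losses has the form $\sum_j\beta_ja_j$. Definition 3 thus includes SGD with Polyak steps, momentum, Adam, quasi-Newton updates, and random or loss-dependent weights. Memory, computation and batch size are unrestricted.

**Theorem 3.** *There are $c>0$ and an integer $C_0$ such that the following holds. Let $T\ge1$, $n\ge C_0T$ and $\varepsilon'>0$. For every scalarizing method with $T$ steps, there is a Gaussian least squares problem in $\mathbb R^n$, with $\theta^*\ne0$ and $\tau_{C_0T}\le\varepsilon'\sigma_1$, on which its output $\hat\theta$ satisfies*

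$$
\mathbb P\left(F(\hat\theta)\ge c\,\frac{\sigma_1\|\theta^*\|^2}{T^2}\right)\ge\frac34 .
$$

*Proof sketch.* A step reveals no more than two products with the joint covariance of $(a,y)$ and one sample. Solving the problem means finding an approximate null vector of this covariance. We draw it from a singular Wishart distribution, which so few queries cannot distinguish from a nonsingular one. The full proof is in Appendix A.5.

**Corollary 2.** *Let $\varepsilon>0$ be small enough, let $b=\lceil C\varepsilon^{-1/2}\log^3(1/\varepsilon)\rceil$, $n\ge b$ and $\theta_0=0$. There is a class of Gaussian least squares problems in $\mathbb R^n$ on which the worst-case number of steps needed to reach expected risk $\varepsilon\sigma_1R^2$ is:*

- *$O(\log(1/\varepsilon))$ for Algorithm 1 with DualProj or Nash-MTL;*
- *$O(\log^4(1/\varepsilon))$ for Algorithm 1 with UPGrad;*
- *$\Omega(\varepsilon^{-1/2})$ for every scalarizing method, with any batch size.*

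*Proof.* Let $T_0=\lfloor c\varepsilon^{-1/2}\rfloor$, and take the problems with $\tau_{C_0T_0}\le c\varepsilon\sigma_1$, for a small enough $c$. Theorem 3 gives the lower bound. Our choice of $b$ gives $k\ge C_0T_0$ in Corollary 1. Since $L^2/b$ is bounded, (3) gives the upper bounds. $\square$

## 3 Existing guarantees

Quinton and Rey (2024) prove that UPGrad, applied to the full Jacobian, converges to the Pareto front of smooth convex problems, assuming in particular that its weights stay bounded. Hu et al. (2026) give a common analysis of many aggregators, including the three studied here, with rates of the same order as gradient descent. Both analyses depend on the global smoothness constant. Boudou et al. (2026) show that non-affine aggregation can destroy the monotonicity on which standard convex analyses rely. Our proof does not use that property.

Efroni et al. (2025) design weighting rules that accelerate convergence when the objectives share a minimizer, using curvature information or optimal values. Our second step-size ratio is the Polyak step of the weighted loss, an idea that also underlies their method PAMOO. The first ratio is the directional Polyak step of Rolínek and Martius (2018); see also Loizou et al. (2021).

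For linear systems, rates governed by the spectral tail are known for sketch-and-project and block Kaczmarz methods, which solve the equations of each batch (Dereziński and Rebrova, 2024; Goldshlager et al., 2025). We do not improve on these solvers for least squares. We show that general-purpose aggregators, designed only to avoid conflict, obtain the same type of rate. Table 1 compares them with scalarization.

**Table 1:** Risk on Gaussian least squares, divided by $R^2$, without constants and exponentially small terms.

| Ref. | Method | Non-conflicting | Bound |
|---|---|---|---|
| standard | Mean (SGD) | no | at most $\sigma_1/T+\operatorname{tr}\Sigma/(bT)$ |
| Theorem 3 | Any scalarizing method | not in general | at least $\sigma_1/T^2$ in the worst case |
| Corollary 1 | DualProj, Nash-MTL | yes | at most $\tau_{cb}/(bT)$ |
| Corollary 1 | UPGrad | yes | at most $\tau_{cb/\log^3b}\,\log^6b/(bT)$ |

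Several of our tools are borrowed. Lemma 1 is an instance of the small-ball method (Mendelson, 2015). That sign constraints determine a direction is the principle of one-bit compressed sensing (Jacques et al., 2013). The counting of active sets is the sample compression argument of Littlestone and Warmuth (1986). The lower bound adapts the Wishart technique of Braverman et al. (2020) and the rank-testing viewpoint of Sun et al. (2019).

## 4 Conclusion

Resolving conflict among $b$ examples can neutralize nearly $b$ directions of high curvature. This gives a provable reason to treat a single-objective learning problem as a multi-objective one. It also agrees with the observation that the advantage of UPGrad grows with the batch size.

**Limitations and future directions.** We assume interpolation and independent batches, and we use a Polyak step size. The experiments of Quinton and Rey (2024) use neural networks, several epochs and a tuned constant step size, and our theorems do not cover them. Balance of UPGrad is proved only for Gaussian least squares. Some diversity assumption is necessary, since UPGrad and DualProj equal the mean when no gradients conflict. Lastly, the separation counts steps rather than arithmetic operations, and a step of Jacobian descent costs more than a gradient step.

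## References

- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- M. Dereziński, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM J. Math. Data Sci.*, 2024.
- Y. Efroni, B. Kretzu, D. Jiang, J. Bhandari, Z. Zhu, K. Ullrich. Aligned multi objective optimization. arXiv:2502.14096, 2025.
- G. Goldshlager, J. Hu, L. Lin. Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing. arXiv:2502.00882, 2025.
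- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
- L. Jacques, J. Laska, P. Boufounos, R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inf. Theory*, 2013.
- V. Kurin, A. De Palma, I. Kostrikov, S. Whiteson, M. P. Kumar. In defense of the unitary scalarization for deep multi-task learning. NeurIPS, 2022.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD. AISTATS, 2021.
- D. Lopez-Paz, M. Ranzato. Gradient episodic memory for continual learning. NeurIPS, 2017.
- S. Ma, R. Bassily, M. Belkin. The power of interpolation. ICML, 2018.
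- S. Mendelson. Learning without concentration. *J. ACM*, 2015.
- A. Navon et al. Multi-task learning as a bargaining game. ICML, 2022.
- P. Quinton, V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232, 2024.
- M. Rolínek, G. Martius. L4: Practical loss-based stepsize adaptation for deep learning. NeurIPS, 2018.
- A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.
- X. Sun, D. Woodruff, G. Yang, J. Zhang. Querying a matrix through matrix-vector products. ICALP, 2019.
- D. Xin, B. Ghorbani, J. Gilmer, A. Garg, O. Firat. Do current multi-task optimization methods in deep learning even help? NeurIPS, 2022.

## A Proofs

### A.1 Preliminary results

We use the symmetrization, contraction and bounded differences inequalities (Boucheron et al., 2013), and two facts about a matrix $G$ with independent standard Gaussian entries.

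- **(G1)** If $G$ has $b$ rows and $M$ is fixed, then $\|GM\|\le\|M\|_{\rm F}+2\sqrt b\,\|M\|$ with probability at least $1-e^{-b/2}$ (Halko et al., 2011, Section 10).
- **(G2)** If $G$ is $k\times k$, then its smallest singular value is below $x/\sqrt k$ with probability at most $2.35x$ (Sankar et al., 2006).

**Lemma 1.** *Let $H$ and $N$ be positive semi-definite, with $H+N$ invertible. Let $X_1,\dots,X_b$ be independent copies of a vector $X$ satisfying $\mathbb E(X^\top v)^2\le K\|v\|_H^2$ and $\mathbb E|X^\top v|\ge\|v\|_H/K$ for all $v$. There is $c_0>0$, depending only on $K$, such that if $\operatorname{tr}(H(H+N)^{-1})\le c_0b$, then with probability at least $1-e^{-cb}$,*

$$
\|v\|_H\le\frac{4K}b\sum_{j\in[b]}|X_j^\top v|+\|v\|_N\qquad\text{for all }v.
$$

*Proof.* By homogeneity, it suffices to show that $\frac1b\sum_j|X_j^\top v|\ge\frac1{4K}$ on $U=\{v:\|v\|_H=1,\ \|v\|_N\le1\}$.

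Let $\phi(x)=\min\{|x|,2K^2\}$. Since $\phi(x)\ge|x|-x^2/(2K^2)$, we have $\mathbb E\phi(X^\top v)\ge\frac1{2K}$ on $U$. Let

$$
\Delta=\sup_{v\in U}\Big(\mathbb E\phi(X^\top v)-\frac1b\sum_j\phi(X_j^\top v)\Big).
$$

On $U$, we have $\|v\|_{H+N}\le\sqrt2$. With independent random signs $\epsilon_j$, symmetrization and contraction give

$$
\mathbb E\Delta\le\frac{2\sqrt2}{b}\,\mathbb E\Big\|\sum_j\epsilon_jX_j\Big\|_{(H+N)^{-1}}\le2\sqrt{2Kc_0}.
$$

For a small $c_0$, this is at most $\frac1{8K}$. Changing one $X_j$ changes $\Delta$ by at most $2K^2/b$. Hence $\Delta\le\frac1{4K}$ with probability at least $1-e^{-cb}$. $\square$

The next lemma says that two jointly rotation-invariant vectors are unlikely to have nearly disjoint supports, however dependent they are.

**Lemma 2.** *Let $k\ge2$, and let $\alpha,u\in\mathbb R^k$ be random, with $\alpha\ne0$ almost surely and $u\sim\mathcal N(0,I)$. Suppose that $(O\alpha,Ou)$ has the law of $(\alpha,u)$ for every orthogonal matrix $O$. Then, for an absolute constant $C_1$ and all $0<x\le1$,*

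$$
\mathbb P\Big(\sum_j|\alpha_j||u_j|\le x\sqrt k\,\|\alpha\|\Big)\le\frac1x\Big(C_1x\log\frac ex\Big)^k .
$$

*Proof.* Call this event $E$, and normalize $\|\alpha\|=1$. With $\hat u=u/\|u\|$, write $\alpha=\cos\varphi\,\hat u+\sin\varphi\,\omega$, where $\sin\varphi\ge0$ and $\omega$ is a unit vector orthogonal to $u$. If $\sin\varphi=0$, draw $\omega$ uniformly. By invariance under the orthogonal maps fixing $u$, the conditional law of $\omega$ given $u$ is uniform on the unit sphere of $u^\perp$.

On $E$, we have $|\cos\varphi|\,\|u\|=|\alpha^\top u|\le x\sqrt k$. The triangle inequality then gives $\sin\varphi\sum_j|\omega_j||u_j|\le2x\sqrt k$. Since $|\cos\varphi|+\sin\varphi\ge1$ and $\sum_j|\omega_j||u_j|\le\|u\|$, the event $E$ implies

$$
\sum_j|\omega_j||u_j|\le3x\sqrt k .
$$

Draw independently a chi variable $\chi$ with $k-1$ degrees of freedom and $\nu\sim\mathcal N(0,1)$. Then $y=\chi\omega+\nu\hat u$ is standard Gaussian and independent of $u$. Given $(\alpha,u,\omega)$, the event

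$$
\big\{\chi\le\sqrt{2k},\ \ |\nu|\le x/(1+\|u\|)\big\}
$$

has probability at least $cx/(1+\|u\|)$. Together with $E$, it implies $\sum_j|y_j||u_j|\le6kx$. Markov's inequality therefore gives

$$
\mathbb P(E\mid u)\le\frac{1+\|u\|}{cx}\,e^{6k}\prod_j\mathbb E\big[e^{-|y_j||u_j|/x}\,\big|\,u\big]
\le\frac{e^{6k}}{cx}\prod_j(1+|u_j|)\min\Big\{1,\frac x{|u_j|}\Big\}.
$$

The factors of the last product are independent, and each has expectation at most $Cx\log(e/x)$. $\square$

A *Wishart matrix with $\nu$ degrees of freedom* is $G^\top G$, where $G$ is standard Gaussian with $\nu$ rows.

**Lemma 3.** *Consider a randomized algorithm that makes $q$ adaptive matrix-vector products with a Wishart matrix of dimension at least $q$. If $\nu\ge2q$, then the laws of its output for $\nu$ and $\nu+1$ degrees of freedom are at total variation distance at most $C\sqrt{q/\nu}$.*

*Proof.* By linearity, we may assume that the queries are orthonormal. Let $v$ be the first one. In an orthonormal basis starting with $v$, write $G=[z\;\;G']$ and $M=G^\top G$. Then $Mv=(\|z\|^2,\ \|z\|\zeta)$, where $\zeta=G'^\top z/\|z\|$ is standard Gaussian and independent of $z$.

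The matrix $M-(Mv)(Mv)^\top/\|z\|^2$ vanishes on $v$ and equals $G'^\top(I-zz^\top/\|z\|^2)G'$ on $v^\perp$. It is thus a Wishart matrix on $v^\perp$ with $\nu-1$ degrees of freedom, independent of $Mv$.

By induction, the output is a randomized function of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-q+1}$, and this function does not depend on $\nu$. The Hellinger affinity between $\chi^2_j$ and $\chi^2_{j+1}$ is

$$
\frac{\Gamma(j/2+1/4)}{\sqrt{\Gamma(j/2)\,\Gamma(j/2+1/2)}}\ge e^{-C/j},
$$

because $(\log\Gamma)''(x)\le C/x$ for $x\ge1/2$. The affinity of the product laws is therefore at least $e^{-Cq/\nu}$. Finally, two laws with affinity $\rho$ are at total variation distance at most $\sqrt{1-\rho^2}$. $\square$

### A.2 Propositions 1 and 2

*Proof of Proposition 1.* Apply Lemma 1 with $X_j=g_j/\sqrt{F(\theta)}$ and $N=\lambda I$. In the dual cone, $\frac1b\sum_j|g_j^\top v|=\bar g^\top v$. $\square$

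*Proof of Proposition 2.* Write $F=F(\theta)$. By Chebyshev's inequality, $0<\bar f<2F$ with probability at least $1-K/b$.

For DualProj, $d$ is the projection of $\bar g$ onto a closed convex cone, so $\|d\|^2=\bar g^\top d=s$. Its KKT weights satisfy $w\ge\frac1b\mathbf 1$, so $h\ge\bar f$. Moreover, $d^\top(\theta-\theta^*)\ge h$ by Condition 1, so $d\ne0$ if $\bar f>0$. This gives (2) with $\kappa=1$.

For Nash-MTL, let $I=\{j:f_j>0\}$. A nonnegative loss has zero gradient where it vanishes. By Condition 1, $g_j^\top(\theta-\theta^*)>0$ for $j\in I$. Thus $I$ indexes the nonzero gradients, and the program is strictly feasible. If $I\neq\emptyset$, the KKT conditions give $\|d\|=1$ and $w_j=1/(|I|\,g_j^\top d)$ on $I$. By the Cauchy–Schwarz inequality,

$$
hs\ge\frac1{b^2}\sum_{j\in I}\frac{f_j}{g_j^\top d}\,\sum_{j\in I}g_j^\top d\ge\Big(\frac1b\sum_j\sqrt{f_j}\Big)^2 .
$$

Hölder's inequality gives $F\le(\mathbb E\sqrt f)^{2/3}(\mathbb E f^2)^{1/3}$, so $\mathbb E\sqrt f\ge\sqrt{F/K}$. By Chebyshev's inequality, $hs\ge F/(4K)$ with probability at least $1-4K/b$. Hence (2) holds with $\kappa=8K$ with probability at least $1-5K/b\ge1/2$. $\square$

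### A.3 Theorem 1

Let $e=\theta-\theta^*$. Both sides of the inequality in (2) are homogeneous of degree four in $e$, so we assume $\|e\|_\Sigma=1$. Let $A$ be the matrix with rows $a_j$. These are almost surely linearly independent, since $n\ge b$. Define

$$
r_j=|a_j^\top e|,\qquad z_j=\operatorname{sign}(a_j^\top e)\,a_j,\qquad\text{so that}\qquad g_j=r_jz_j,\quad f_j=r_j^2/2 .
$$

For $v\ne0$, let $\delta(v)$ be the probability that $z^\top v<0$ for a fresh example. Then $\pi\delta(v)$ is the angle between $v$ and $e$ for the inner product defined by $\Sigma$. We can write $z_j=r_j\Sigma e+\xi_j$, where $\xi_j$ is centered Gaussian and independent of $r_j$, with

$$
\operatorname{Var}(\xi_j^\top v)=\|v\|_\Sigma^2\sin^2(\pi\delta(v))\le\pi^2\delta(v)^2\|v\|_\Sigma^2.\tag{4}
$$

Let $p_i=\pi_J(z_i)$. By the KKT conditions, there is a set $S_i$ such that

$$
p_i=z_i+\sum_{j\in S_i}\mu_{ij}z_j,\qquad\text{with }\mu_{ij}>0\text{ and }z_j^\top p_i=0\text{ for }j\in S_i .
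$$

We have $p_i^\top e\ge r_i>0$, so $z_i^\top p_i=\|p_i\|^2>0$ and $i\notin S_i$. Thus $p_i$ is the projection of $z_i$ onto the orthogonal complement of $\{z_j:j\in S_i\}$.

Set $W_{ii}=1$, $W_{ij}=\mu_{ij}$ for $j\in S_i$, and $W_{ij}=0$ otherwise. Define

$$
\delta_i=\delta(p_i),\qquad h_i=p_i^\top e=\sum_jW_{ij}r_j,\qquad s_i=\bar g^\top p_i .
$$

The projection is positively homogeneous and $g_j^\top e=2f_j$, so

$$
d=\frac1b\sum_ir_ip_i,\qquad s=\frac1b\sum_ir_is_i,\qquad 2h=d^\top e=\frac1b\sum_ir_ih_i\ge2\bar f.\tag{5}
$$

Lastly, let $V$ be the span of the eigenvectors of $\Sigma$ with eigenvalue above $\lambda$, and let $Q$ be the projector onto $V^\perp$. Then $\dim V\le2D_\lambda$. For $S\subseteq[b]$, let $V_S=V+\operatorname{span}\{z_j:j\in S\}$.

Lemma 4 collects the probabilistic estimates. The rest of the proof is deterministic.

**Lemma 4.** *There is an absolute constant $\epsilon>0$ such that, if $b\ge C(1+D_\lambda)$, the following hold simultaneously with probability at least $1/2$.*

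- *(a) $b/2\le\|r\|^2\le2b$, $\ \min_jr_j\ge1/(10b)$, and at most $\epsilon b$ indices have $r_j\le\epsilon$.*
- *(b) $\|Av\|\le3\sqrt b\,(\|v\|_\Sigma+\sqrt\lambda\|v\|)$ for all $v$.*
- *(c) $\|v\|_\Sigma\le\frac Cb\sum_j|g_j^\top v|$ for all $S$ with $|S|\le3\epsilon b$ and all $v\in V_S$.*
- *(d) $z_j^\top p_l\le\|p_l\|_\Sigma\,(r_j+C\delta_l\sqrt{\log b})$ for all $j\ne l$.*
- *(e) $\delta_i\le6(|S_i|+1)\log b\,/\,b$ for all $i$.*
- *(f) $\sum_{j\in S_i}\mu_{ij}\le C\,h_i\,b\log b\,/\,|S_i|$ for all $i$ with $|S_i|\ge\log b$.*

*Proof.* The density of $r_j$ is at most $0.8$, so the bound on $\min_jr_j$ fails with probability at most $0.08$. We show that each other statement fails with probability tending to zero as $b$ grows, uniformly in $\Sigma$ and $e$. For the rest of (a), this follows from Chebyshev's inequality.

(b) Apply (G1) with $M=\Sigma^{1/2}(\Sigma+\lambda I)^{-1/2}$. It satisfies $\|M\|\le1$ and $\|M\|_{\rm F}^2=D_\lambda\le b$.

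(c) Fix $S$ and condition on its examples. Apply Lemma 1 in the space $V_S$, with $N=0$, to the orthogonal projections of the gradients outside $S$. For a small $\epsilon$, there are at least $b/2$ such gradients, and $\dim V_S\le2D_\lambda+3\epsilon b\le c_0b/2$. The failure probability is at most $e^{-cb}$, with $c$ independent of $\epsilon$. There are at most $e^{Cb\epsilon\log(1/\epsilon)}$ sets $S$, so a union bound concludes when $\epsilon$ is small enough.

(d) Let $p_l^{(j)}$ be the projection of $z_l$ onto the dual cone of the batch without example $j$. It is independent of $z_j$. By (4) and the Gaussian tail bound, the inequality holds for $p_l^{(j)}$ and $\delta(p_l^{(j)})$, for all pairs, with probability at least $1-1/b$. If $z_j^\top p_l>0$, then constraint $j$ is inactive, so $p_l=p_l^{(j)}$. Otherwise, there is nothing to prove.

(e) The bound is trivial if $|S_i|+1>b/2$. Fix $i$ and a set $S\not\ni i$ of size $k$, with $k+1\le b/2$. Let $p$ be the projection of $z_i$ onto the orthogonal complement of $\{z_j:j\in S\}$. If $S_i=S$, then $p_i=p$, so none of the other examples conflicts with $p$. There are at least $b/2$ of them, and they are independent of $p$. Hence

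$$
\mathbb P(S_i=S,\ \delta_i>x)\le e^{-xb/2}.
$$

For $x=6(k+1)\log b/b$, this is $b^{-3(k+1)}$. There are at most $b^{k+1}$ pairs $(i,S)$ for each $k$, and the sum over $k\ge0$ is at most $2b^{-2}$.

(f) Fix $i$ and a set $S\not\ni i$ of size $k\ge\log b$. Let $A_S$ be the corresponding rows of $A$, and set

$$
\alpha=(A_SA_S^\top)^{-1}A_Sa_i,\qquad u=A_Se .
$$

For an orthogonal matrix $O$, replacing $A_S$ by $OA_S$ preserves the law of $(A_S,a_i)$ and maps $(\alpha,u)$ to $(O\alpha,Ou)$. Lemma 2 thus applies.

If $S_i=S$, then $\mu_{ij}=|\alpha_j|$ and $r_j=|u_j|$ on $S$. Outside the event of Lemma 2, we then have

$$
h_i\ge\sum_{j\in S}\mu_{ij}r_j\ge x\sqrt k\,\|\alpha\|\ge x\sum_{j\in S}\mu_{ij}.
$$

Take $x=k/(3e^6C_1b\log b)$. For large $b$, we have $1/x\le b^2$ and $\log(e/x)\le3\log b$. The total failure probability for sets of size $k$ is at most

$$
b\Big(\frac{eb}k\Big)^k b^2\,(3C_1x\log b)^k=b^3e^{-5k}.
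$$

The sum over $k\ge\log b$ is at most $2b^{-2}$. $\square$

**Lemma 5.** *On the event of Lemma 4, for all $i$,*

$$
\|p_i\|_\Sigma\le C(s_i+\lambda h_i),\tag{6}
$$

$$
\|p_i\|^2\le C_2\big(\sqrt b\,\|p_i\|_\Sigma+\lambda b\big),\tag{7}
$$

$$
\delta_i\sum_jW_{ij}\le1+Ch_i\log^2b,\tag{8}
$$

*where $C_2$ is an absolute constant.*

*Proof.* For (6), let $S$ consist of the indices with $r_j\le\epsilon$, together with the $\lceil\epsilon b\rceil$ other indices having the largest $W_{ij}$. By (a), $|S|\le3\epsilon b$. The weights $W_{ij}$ with $r_j>\epsilon$ sum to at most $h_i/\epsilon$. Each weight outside $S$ is thus at most $h_i/(\epsilon^2b)$, and

$$
\sum_{j\notin S}W_{ij}^2\le\frac{h_i^2}{\epsilon^3b}.
$$

Let $y=Q\sum_{j\notin S}W_{ij}z_j$, so that $p_i-y\in V_S$. On $V^\perp$, we have $\|\cdot\|_\Sigma\le\sqrt\lambda\|\cdot\|$, so (b) gives $\|AQ\|\le6\sqrt{\lambda b}$. Therefore

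$$
\|y\|\le C\sqrt\lambda\,h_i,\qquad\|y\|_\Sigma\le C\lambda h_i,\qquad\|Ay\|\le C\sqrt b\,\lambda h_i .
$$

Since $g_j^\top p_i\ge0$ for all $j$, (c) yields

$$
\|p_i-y\|_\Sigma\le\frac Cb\sum_j\big(g_j^\top p_i+|g_j^\top y|\big)\le Cs_i+\frac Cb\|r\|\,\|Ay\|\le C(s_i+\lambda h_i),
$$

which proves (6).

For (7), (b) gives $\|p_i\|^2=z_i^\top p_i\le\|Ap_i\|\le3\sqrt b\,\|p_i\|_\Sigma+3\sqrt{\lambda b}\,\|p_i\|$. The last term is at most $\frac12\|p_i\|^2+\frac92\lambda b$.

For (8), the term $j=i$ contributes $\delta_i\le1$. If $|S_i|\ge\log b$, multiply (e) and (f). Otherwise, (e) gives $\delta_i\le C\log^2b/b$, and (a) gives $\sum_{j\in S_i}\mu_{ij}\le10b\,h_i$. $\square$

*Proof of Theorem 1.* We work on the event of Lemma 4 and set $\psi=s+\lambda h$. By (a) and (5), we have $\frac14\le\bar f\le1$ and $h\ge\frac14$. Hence $d\ne0$ and $\psi\ge\lambda/4$. It remains to show that $\|d\|^2\le Ch\psi\log^3b$. By (a), (5) and (6),

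$$
\frac1b\sum_lr_l\|p_l\|_\Sigma\le C\psi,\qquad\frac1b\sum_ir_i(1+h_i)\le Ch.\tag{9}
$$

Consider a pair $(i,l)$ with $\delta_l\le\delta_i$, possibly with $i=l$. We expand $p_i$, then use (d) and (8):

$$
\begin{aligned}
0\le p_i^\top p_l=\sum_jW_{ij}\,z_j^\top p_l
&\le W_{il}\|p_l\|^2+\|p_l\|_\Sigma\Big(h_i+C\sqrt{\log b}\;\delta_i\sum_jW_{ij}\Big)\\
&\le W_{il}\|p_l\|^2+C(1+h_i)\|p_l\|_\Sigma\log^3b .
\end{aligned}
$$

Every pair can be ordered in this way. Let $\omega_l=\frac1b\sum_ir_iW_{il}$, so that $d=\sum_l\omega_lz_l$ and $\sum_l\omega_lr_l=2h$. Summing over pairs and using (9),

$$
\|d\|^2\le\frac2{b^2}\sum_{(i,l):\,\delta_l\le\delta_i}r_ir_l\,p_i^\top p_l\le Ch\psi\log^3b+\frac2b\sum_l\omega_lr_l\|p_l\|^2.\tag{10}
$$

The indices with $\|p_l\|^2\le8C_2b\psi$ contribute at most $Ch\psi$ to the last term. For any other index, $\|p_l\|^2>2C_2\lambda b$, so (7) gives $\|p_l\|^2\le2C_2\sqrt b\,\|p_l\|_\Sigma$. Hence

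$$
\|p_l\|\le\frac{\|p_l\|^2}{\sqrt{8C_2b\psi}}\le C\,\frac{\|p_l\|_\Sigma}{\sqrt\psi}.
$$

Since $p_l$ lies in the dual cone, we also have

$$
\omega_l\|p_l\|^2\le\sum_j\omega_j\,z_j^\top p_l=d^\top p_l\le\|d\|\,\|p_l\| .
$$

By (9), these indices contribute at most $C\|d\|\sqrt\psi\le\frac12\|d\|^2+C\psi$. Substituting into (10) and using $h\ge\frac14$ gives $\|d\|^2\le Ch\psi\log^3b$. $\square$

### A.4 Theorem 2

Consider one step from $\theta$. Write $e=\theta-\theta^*$, $v=\eta d$ and $F=F(\theta)$. Condition 1 and $w\ge0$ give $v^\top e\ge\eta h$. The step size gives

$$
\|v\|^2\le\gamma\eta h,\qquad\eta s\le\gamma\bar f.\tag{11}
$$

Since $\gamma\le1$, it follows that

$$
\|e-v\|^2\le\|e\|^2-\eta h.\tag{12}
$$

The distance to $\theta^*$ therefore never increases, and $F(\theta_t)\le B$ for all $t$.

**Lemma 6.** *Let $\Phi(\theta)=F(\theta)+\lambda\|\theta-\theta^*\|^2$. Under the assumptions of Theorem 2, with $\gamma$ small enough, every $\theta$ with $\|e\|\le R$ satisfies*

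$$
\mathbb E\,\Phi(\theta-v)\le\Phi(\theta)-\frac{\gamma}{32\kappa}F+Be^{-cb}.
$$

*Proof.* If $F=0$, then $v=0$ almost surely. Otherwise, define

$$
X=\eta(s+\lambda h),\qquad Y=\frac{(\bar f-F)^2}{F},\qquad Z=\|\bar g-\nabla F(\theta)\|^2_{(H+\lambda I)^{-1}}.
$$

By Conditions 1, 2 and 4, $\mathbb EY\le KF/b$ and $\mathbb EZ\le KDF/b$.

If $\bar f\le2F$, then (11) gives $(\eta s)^2/F\le2\gamma\eta s$. If $\bar f>2F$, then $\bar f\le2(\bar f-F)$, so $(\eta s)^2/F\le4\gamma^2Y$. Let $\mathcal E$ be the event of Proposition 1. On $\mathcal E$, (1) and (11) thus give

$$
\|v\|^2_{H+\lambda I}\le C\frac{(\eta s)^2}F+3\lambda\|v\|^2\le C_3\gamma\,(X+\gamma Y),
$$

where $C_3\ge1$ depends only on $K$. Take $\gamma=1/(4KC_3)$. Then

$$
K\|v\|^2_{H+\lambda I}\le\frac{X+\gamma Y}4,
$$

$$
(\bar g-\nabla F(\theta))^\top v\le\frac{\|v\|^2_{H+\lambda I}}{4C_3\gamma}+C_3\gamma Z\le\frac{X+\gamma Y}4+C_3\gamma Z .
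$$

Combining these with Condition 3, (12) and $\bar g^\top v=\eta s$, we obtain on $\mathcal E$

$$
\Phi(\theta-v)\le\Phi(\theta)-\frac X2+\frac\gamma2Y+C_3\gamma Z.\tag{13}
$$

When (2) holds, $X\ge\gamma\bar f/\kappa$, whichever ratio defines $\eta$. The events $\mathcal E$, (2) and $\bar f\ge F/2$ hold together with probability at least $\frac12-e^{-cb}-\frac{4K}b\ge\frac14$. Since $X\ge0$, this gives

$$
\tfrac12\,\mathbb E[X\mathbf 1_{\mathcal E}]\ge\frac{\gamma F}{16\kappa}.
$$

For $b\ge C\kappa(1+D)$, the last two terms of (13) have total expectation at most $\gamma F/(32\kappa)$. Outside $\mathcal E$, (12) gives $\Phi(\theta-v)\le\Phi(\theta)+B$. $\square$

*Proof of Theorem 2.* Let $\varphi_t=\mathbb EF(\theta_t)$, $\rho_t=\mathbb E\|\theta_t-\theta^*\|^2$, $\beta=\gamma/(32\kappa)$ and $\iota=Be^{-cb}$. Lemma 6 reads

$$
\varphi_{t+1}\le(1-\beta)\varphi_t+\lambda(\rho_t-\rho_{t+1})+\iota.\tag{14}
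$$

The differences $\rho_t-\rho_{t+1}$ are nonnegative and sum to at most $R^2$. Unrolling (14) thus gives $\varphi_T\le e^{-\beta T}B+\lambda R^2+\iota/\beta$. Summing (14) from $T$ to $2T-1$ gives

$$
\beta\sum_{t=T}^{2T-1}\varphi_t\le\varphi_T+\lambda R^2+T\iota .
$$

If $\beta T\ge1$, we conclude that

$$
\frac1T\sum_{t=T}^{2T-1}\varphi_t\le\frac{2\lambda R^2}{\beta T}+e^{-\beta T}B+\frac{2\iota}\beta .
$$

Since $\kappa\le b$, the last term is at most $CBe^{-cb}$ after decreasing $c$. If $\beta T<1$, the claim follows from $\varphi_t\le B$. $\square$

### A.5 Theorem 3

**The instance.** Let $k=C_0T$. Let $G=[G_a\;\;g_y]$ be a $k\times(k+1)$ standard Gaussian matrix, with $G_a$ square, and let $M=G^\top G$. Given $M$, draw $(a',y)\sim\mathcal N(0,M)$ with $a'\in\mathbb R^k$. Then $a'$ has covariance $\Sigma'=G_a^\top G_a$, and $y=a'^\top\vartheta$ for $\vartheta=G_a^{-1}g_y\neq0$.

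To form $a$, append $n-k$ independent centered Gaussian coordinates with a small deterministic variance $\sigma_0$. To form $\theta^*$, append zeros to $\vartheta$. Let $\hat\vartheta$ be the first $k$ coordinates of the output, and let $x=(\hat\vartheta,-1)$. Then

$$
2F(\hat\theta)\ge x^\top Mx=\|\hat\vartheta-\vartheta\|^2_{\Sigma'}.\tag{15}
$$

**Simulating a step.** Let $\bar M$ be the covariance of $\bar a=(a,y)$. The prediction and label of example $j$ form the vector $P^\top\bar a_j$, for a two-column matrix $P$ known to the method. Let

$$
\Pi=\bar MP(P^\top\bar MP)^\dagger P^\top .
$$

Given $M$, the Gaussian vectors $P^\top\bar a_j$ and $(I-\Pi)\bar a_j$ are uncorrelated, hence independent. The coefficients $\beta_j$ depend on the batch only through the former. Conditionally on $M$, the past, the predictions, the labels and the coefficients, $\sum_j\beta_j\bar a_j$ thus has the law of

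$$
\bar MP(P^\top\bar MP)^\dagger\sum_j\beta_jP^\top\bar a_j+\|\beta\|\,(I-\Pi)\zeta,\qquad\zeta\sim\mathcal N(0,\bar M).
$$

The vectors $P^\top\bar a_j\sim\mathcal N(0,P^\top\bar MP)$ can be generated once $\bar MP$ is known. The appended coordinates have a known law. A step can therefore be simulated exactly from two products with $M$ and one sample of $\mathcal N(0,M)$.

**Removing the samples.** The $T$ samples can be realized as the columns of $G^\top\Xi$, where $\Xi$ is an independent $k\times T$ standard Gaussian matrix. Take a QR decomposition $\Xi=O\binom U0$, with $O$ orthogonal and $U$ of size $T\times T$. The matrix $O^\top G$ is standard Gaussian and independent of $\Xi$. Let $G_0$ be its first $T$ rows. The samples are then the columns of $G_0^\top U$, and

$$
M=G_0^\top G_0+M_1,
$$

where $M_1$ is Wishart with $k-T$ degrees of freedom and independent of $(G_0,U)$. An algorithm that knows $(G_0,U)$ can thus generate the pair $(x,\,x^\top Mx)$ with $2T+1$ products with $M_1$.

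**Adding a degree of freedom.** Run this same algorithm with $M_1$ replaced by a Wishart matrix $M_1'$ with $k-T+1$ degrees of freedom. Then $M'=G_0^\top G_0+M_1'$ is the Gram matrix of a square standard Gaussian matrix. By (G2), with probability at least $0.99$, its smallest eigenvalue is at least $c/k$. In that case, the output satisfies $x^\top M'x\ge c\|x\|^2/k$.

For $C_0$ large enough, Lemma 3 shows that the outputs of the two runs are at total variation distance at most $0.01$. In the original run, we therefore have, with probability at least $0.98$,

$$
x^\top Mx\ge\frac ck\|\hat\vartheta\|^2.\tag{16}
$$

**Conclusion.** By (G1) and (G2), with probability at least $0.98$, all eigenvalues of $\Sigma'$ lie in $[c/k,\,9k]$. Choose $\sigma_0=c\min\{1,\varepsilon'\}/(kn)$. On this event, $\sigma_1\le9k$ and $\tau_k\le n\sigma_0\le\varepsilon'\sigma_1$. If (16) also holds, then (15) gives

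$$
2F(\hat\theta)\ge\frac ck\max\big\{\|\hat\vartheta\|^2,\ \|\hat\vartheta-\vartheta\|^2\big\}\ge\frac{c\,\|\theta^*\|^2}{4k}\ge\frac{c\,\sigma_1\|\theta^*\|^2}{36\,C_0^2T^2}.
$$

Both events hold together with probability at least $0.96$. Hence there is a fixed $M$ satisfying the eigenvalue bounds for which the last inequality holds with probability at least $3/4$. $\square$

### A.6 Supplementary result

**Proposition 3.** *Fix $\Sigma$ with $n\ge2N$. For every estimator $\hat\theta$ based on $N$ examples of Gaussian least squares, there is $\theta^*$ with $\|\theta^*\|=R$ such that $\mathbb EF(\hat\theta)\ge\sigma_{2N}R^2/4$.*

*Proof.* This is a standard symmetry argument. Draw $\theta^*$ uniformly on the sphere of radius $R$ in the span $U$ of the top $2N$ eigenvectors. Given the features, let $u$ be the projection of $\theta^*$ onto the subspace of $U$ orthogonal to all of them. This subspace has dimension at least $N$, so $\mathbb E\|u\|^2\ge R^2/2$.

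Replacing $u$ by $-u$ preserves both the law of $\theta^*$ and the labels. By the parallelogram law,

$$
\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\ge\mathbb E\|u\|_\Sigma^2\ge\sigma_{2N}R^2/2 .
$$

Some value of $\theta^*$ does at least as badly as this average. $\square$

If the tail beyond index $k$ consists of $2N$ equal eigenvalues, the lower bound is at least $\tau_kR^2/(8N)$. If $\sigma_j=j^{-\alpha}$, it equals $(2N)^{-\alpha}R^2/4$. These are the two bounds used in Section 2.4.
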